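# Learning Position Bias from Query Suggestions That Users Can Decline

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-aware query autocompletion scores a query by the document ranking it produces, using click propensities that are assumed to be known. If the document ranker is fixed, a document changes position only when the query changes, and users choose their queries according to what they want. We ask whether the system can learn the propensities from its own suggestions, which users are free to decline.

Suppose that a suggestion improving the rank of the user's target is accepted with an unknown, user-dependent probability between $\gamma$ and $\kappa\gamma$. We determine the largest $\beta$ for which $n$ sessions give regret $n^{-\beta}$, up to logarithms and factors polynomial in the size of the problem. If users never accept a worse query, then $\beta=\min\{1/2,\,2/(\kappa+1)\}$, so the parametric rate survives exactly when $\kappa\le3$. If nothing is assumed about worse queries, then $\beta=1/(\kappa+1)$. The upper bounds allow contexts that never repeat. The lower bounds hold for adaptive experiments with one context and two competing query rankers.

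## 1 Introduction

Block, Kidambi, Hill, Joachims and Dhillon [5] treat query autocompletion (QAC) as a ranking of rankings. If a user issued $\bar q$ and clicked document $a$, they credit another query $q$ with $p_{\operatorname{rank}_q(a)}/p_{\operatorname{rank}_{\bar q}(a)}$, where $p_k$ is the probability of examining rank $k$. The logged query may be chosen arbitrarily, and the document ranker is a fixed black box. The propensities $p$ must be supplied from outside.

These features make the propensities hard to obtain. Documents cannot be swapped, and there is no second document ranker to compare with. A document does appear at different ranks under different queries, but the users who type those queries differ in what they want.

The QAC system can still run one kind of experiment: it can suggest a query. When it does, clicks appear at one rank and disappear from several others. The log does not say which query an accepting user abandoned, because she never finished typing it. Each suggestion therefore compares one propensity with a mixture of others. We determine how errors accumulate along a chain of these comparisons.

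Our contributions are as follows.

- **Stability.** We show that an error made on a fraction $s$ of the users has overall influence $O(s^{2/(\kappa+1)})$, whatever the acceptance probabilities are (Theorem 7).
- **Generalization.** We estimate the propensities accurately enough to use the estimator of [5] for all query rankers at once (Theorems 8 and 10).
- **Optimality.** We prove that each exponent in the following table is best possible (Theorem 11).

| Population | Acceptance of a query that lowers the target | Exponent $\beta$ |
|---|---|---|
| Compliant | probability at least $\gamma$ | $1/2$ |
| Discerning | never | $\min\{1/2,\ 2/(\kappa+1)\}$ |
| Unrestricted | arbitrary | $1/(\kappa+1)$ |

If only the lower bound $\gamma$ is known, we may take $\kappa=1/\gamma$. Discerning users then permit the parametric rate exactly when they take a better query at least *one time in three*. Occasional mistakes can be more harmful than either frequent mistakes or none.

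Sections 2 and 3 give the model and the equations satisfied by the propensities. Sections 4–6 state the results. The paper is theoretical, and the proofs are in Appendix A.

### 1.1 Related Work

**Position bias estimation:** Propensities can be estimated by swapping results [11] or by comparing the logs of several rankers [1]. Both methods need the change of position to be independent of the user's intent. Chen et al. [6] characterize identifiability by the connectivity of a graph on positions, assuming that observed features determine relevance. Under self-selection, the context and the document do not determine relevance. Friedberg et al. [9] use past A/B tests of rankers as instruments for position. To our knowledge, minimax rates under self-selected queries have not been studied.

**Encouragement designs:** A suggestion that is either taken or ignored is an encouragement with a base state. Bai, Huang and Tabord-Meehan [2] characterize the testable implications of such designs. Our balance equation is of the kind used in multiplicative instrumental variable models [14, 16]. Ngo et al. [15] use recommendations as instruments and obtain $n^{-1/2}$ bounds for a fixed set of treatments, with a constant that depends on compliance. In our model, we determine when the corresponding constant is polynomial in the number of ranks, and what rate replaces $n^{-1/2}$ when it is not.

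**Averaging with long memory:** Lepsveridze and Mossel [13] find the threshold for convergence of sequences in which each term averages its predecessors, under polylogarithmic bounds on the weights. Their proof uses majorization to move terms to the endpoints of an interval, and Lemma 6 uses a comparison of the same kind. We need the exact polynomial rate under a ratio constraint, with unequal masses and noise. Our extremal example is a relative of Friedman's urn, which also changes behavior at ratio three [8].

**Estimation by testing:** We pass from a modulus of continuity to an estimator using the classical tests between convex sets of Le Cam and Birgé [4, 12]; see also [3, 7, 10].

## 2 Problem Setup

Each context $x$ has candidate queries $Q(x)=\{q_1(x),\dots,q_K(x)\}$. The document ranker can be evaluated offline, and $\operatorname{rank}_q(a)\in\{1,\dots,L,\infty\}$. The unknown propensities satisfy $p\in[1/B,1]^L$ and $p_\infty=0$. We model intent by a single hidden target.

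**Definition 1.** A user is a tuple $(X,A,\bar Q,\mathcal C)$ drawn independently from an unknown distribution. Here $X$ is her context and $A$ is her target document, or $\bot$ if she has none. She would type $\bar Q\in Q(X)$ unaided, and would accept exactly the suggestions in $\mathcal C\subseteq Q(X)$. We set $\operatorname{rank}_q(\bot)=\infty$ and $J=\operatorname{rank}_{\bar Q}(A)$, and assume $J<\infty$ whenever $A\ne\bot$.

The finiteness of $J$ and the bound $B$ play the role of the coverage assumption in [5].

**Definition 2.** In a session, the system sees $X$ and shows $Z\in Q(X)\cup\{\emptyset\}$. The user issues $D=Z$ if $Z\in\mathcal C$, and $D=\bar Q$ otherwise. She clicks her target ($Y=1$) with probability $p_{\operatorname{rank}_D(A)}$. The log contains $(X,Z,D,Y)$, and contains $A$ only if $Y=1$.

**Assumption 3.** There are known $\gamma>0$ and $\kappa>1$, with $\kappa\gamma\le1$, such that $\alpha_q=\mathbb P(q\in\mathcal C\mid X,A,\bar Q)$ lies in $[\gamma,\kappa\gamma]$ whenever $\operatorname{rank}_q(A)<J$.

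**Definition 4.** The population is *compliant* if, in addition, $\alpha_q\ge\gamma$ whenever $J<\operatorname{rank}_q(A)<\infty$. It is *discerning* if $\alpha_q=0$ whenever $\operatorname{rank}_q(A)>J$. The *unrestricted* class assumes only Assumption 3.

Throughout,
$$\theta=\frac{2}{\kappa+1},$$
and $\beta$ equals $1/2$, $\min\{1/2,\theta\}$ and $\theta/2$ in the three classes. The learner knows the class. The positive constants $c_\kappa,C_\kappa$ depend only on $\kappa$ and may change between occurrences. We write $\operatorname{osc}$ for maximum minus minimum.

We consider two utilities:
$$u(x,q)=\mathbb E\big[p_{\operatorname{rank}_q(A)}\mid X=x\big],\qquad u^+(x,q)=\mathbb E\big[p_{\min\{\operatorname{rank}_q(A),J\}}\mid X=x\big].$$
The first is the click probability used in [5]. The second is the click probability when each user takes the better of $q$ and her own query. An A/B test of click rates measures neither, because it weights each user by her acceptance probability.

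A query ranker $S$ lists candidates $S_1(x),S_2(x),\dots$. For fixed weights $w_j\ge0$ with sum one, its position-weighted utility is $U(S)=\mathbb E\sum_jw_j\,u(X,S_j(X))$. We define $U^+$ from $u^+$ in the same way.

## 3 Balance Equations for the Propensities

Passive logs do not determine $p$. Multiply the mass of users with $J=k$ by a factor $h_k$, divide $p_k$ by $h_k$, and let users without a target absorb the difference. When no suggestions are shown, the law of the log is unchanged.

To see what suggestions add, fix a *rank pattern* $\mathbf k=(\operatorname{rank}_{q_z(X)}(A))_{z\le K}$ with a finite entry. The pattern can be computed after any click. Call its distinct finite entries $k(1)>\dots>k(m)$ the *levels*, so that higher levels are better. For each level $i$, choose one candidate index $z_i$ that attains it. We use the following notation.

- $T$ is the probability of the pattern, and $\nu_j=\mathbb P(J=k(j)\mid\mathbf k)$.
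- $\alpha_{ij}$ is the probability that a user with this pattern and $J=k(j)$ accepts candidate $z_i$. If $\nu_j=0$, it is any value allowed by the class.
- $c^i_j$ is the probability of a click with pattern $\mathbf k$ at rank $k(j)$ when candidate $z_i$ is shown. We write $c^0_j$ when nothing is shown.

**Proposition 5.** *Let $\tilde p\in[1/B,1]^L$ and $h_j=p_{k(j)}/\tilde p_{k(j)}$. For each level $i$,*
$$\sum_j\frac{c^i_j-c^0_j}{\tilde p_{k(j)}}=Tr_i,\qquad\text{where}\quad r_i=\sum_{j\ne i}\alpha_{ij}\nu_j(h_i-h_j).\tag{1}$$
*For discerning users, the terms with $j>i$ vanish in both sums.*

The left side of (1) is observable, and it is zero when $\tilde p=p$. Since only ratios of propensities matter, we need to show that small residuals $r_i$ force $h$ to be nearly constant.

## 4 Stability of the Balance Equations

For discerning users, $r_i=0$ says that $h_i$ is an average of the values below it, with weights distorted by a factor of at most $\kappa$. The next lemma gives the rate at which such a sequence settles. Let $\varphi(y)=\max\{y,\kappa y\}$, which is convex, strictly increasing and $\kappa$-Lipschitz.

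**Lemma 6.** *Let $0<s<1$ and $H>0$. Let $f$ be a left-continuous step function on $(0,1]$ that vanishes on $(0,s]$. Suppose that, for all $t\in(s,1]$ and both signs,*
$$\int_0^t\varphi\big(\pm(f(v)-f(t))\big)\,dv\ge-Hs .$$
*Then $\operatorname{osc}_{(t,1]}f\le2H(s/t)^\theta$ for all $t\in[s,1)$.*

To apply the lemma to (1), put
$$t_i=\sum_{j\le i}\nu_j,\qquad\Lambda(h)=\sum_j\nu_j\operatorname*{osc}_{i\ge j}h_i .$$
Thus $\Lambda$ averages, over users, the variation of $h$ across the levels at least as good as their own.

**Theorem 7.** *Let $\nu$ be a probability vector and $h\in[0,B]^m$. Suppose $\alpha_{ij}\in[\gamma,\kappa\gamma]$ for $j<i$ and $\alpha_{ij}\ge0$ for $j>i$. Define $r_i$ by (1), and let $\rho=\max_i|r_i|$.*

*(a) For every $s\in(0,1)$, we have $\Lambda(h)\le C_\kappa\big(Bs^\theta+s^{\theta-1}\rho/\gamma\big)$.*

*(b) Suppose $\alpha_{ij}=0$ for $j>i$, and $|r_i|\le\psi(t_i)$ for a continuous nondecreasing $\psi\ge0$. Then, for every integer $N\ge1$,*
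$$\Lambda(h)\le C_\kappa\Big(B2^{-N\theta}+\frac1\gamma\sum_{\ell=0}^{N-1}2^{\ell(1-\theta)}\psi(2^{-\ell})\Big).$$

*(c) We always have $\Lambda(h)\le(1+2\kappa)^m\rho/\gamma$. If $\alpha_{ij}\ge\gamma$ for all $j\ne i$, then $\Lambda(h)\le2\rho/\gamma$.*

Informally, the exponents arise as follows. With discerning users, an equation involving the worst-served fraction $t$ has sampling noise $\sqrt{t/n}$. By (b), it contributes $t^{\theta-1/2}n^{-1/2}$. The dominant scale is $t=1$ when $\theta>1/2$ and $t=1/n$ when $\theta<1/2$. If users may also move to worse ranks, every equation involves the whole population and has noise $n^{-1/2}$. Part (a) then gives $n^{-\theta/2}$.

## 5 Generalization Under Unknown Propensities

We use the *uniform design*, which shows nothing with probability $1/2$ and each candidate with probability $1/(2K)$. We measure a proposed vector $\tilde p$ by
$$\operatorname{err}(\tilde p)=\mathbb E\Big[\mathbf 1\{A\ne\bot\}\operatorname{osc}\big\{p_k/\tilde p_k:\ k=\operatorname{rank}_q(A)\le J,\ q\in Q(X)\big\}\Big].$$
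In the notation above, $\operatorname{err}(\tilde p)=\sum_{\mathbf k}T\Lambda(h)$. Put $\varepsilon_n=KL\log(nB)/n$ and
$$R_n=\frac B\gamma\min\Big\{\varepsilon_n^{\beta}\log n,\ \ (1+2\kappa)^L\varepsilon_n^{1/2}\Big\}.$$

**Theorem 8.** *In each class, there is an estimator $\hat p$ based on $n\ge2$ sessions of the uniform design with $\mathbb E\operatorname{err}(\hat p)\le C_\kappa R_n$.*

The bound does not depend on the number of contexts, documents or rank patterns. To learn a ranker, we compute $\hat p$ on half of the sessions. On the remaining sessions with $Z=\emptyset$, we use the estimator of [5] and its analogue for $u^+$:
$$\hat u(q)=Y\,\frac{\hat p_{\operatorname{rank}_q(A)}}{\hat p_J},\qquad\hat u^+(q)=Y\,\frac{\hat p_{\min\{\operatorname{rank}_q(A),J\}}}{\hat p_J}.$$
Both are zero when $Y=0$. Let $\hat S$ and $\hat S^+$ maximize the resulting empirical utilities over a finite class $\mathcal F$.

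Discerning users never reveal the propensity of a rank worse than all those they reach unaided. For $U$, we therefore ask that listed queries be reasonably good, in the spirit of the utility-aware retrieval step of [5].

**Assumption 9.** There is $\eta>0$ such that every query $q$ listed for $X$ by a ranker in $\mathcal F$ satisfies, almost surely, either $\operatorname{rank}_q(A)=\infty$ or $\mathbb P(J\ge\operatorname{rank}_q(A)\mid X,A)\ge\eta$.

**Theorem 10.** *For $n\ge4$ and an absolute constant $C$,*
$$\mathbb E\Big[\max_{S\in\mathcal F}U^+(S)-U^+(\hat S^+)\Big]\le C_\kappa R_n+CB\sqrt{\frac{\log(2|\mathcal F|)}{n}} .$$
*Under Assumption 9, the same bound holds for $U$ and $\hat S$, with $R_n/\eta$ in place of $R_n$.*

## 6 Lower Bounds

We now allow the learner to choose each suggestion adaptively, using the full log.

**Theorem 11.** *Fix $\gamma$, $\kappa$ and one of the three classes. In each case below, there are two instances in the class such that every learner using $n$ sessions has at least the stated expected regret on one of them.*

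*(a) For all large $n$, with $L=\lceil\log^2n\rceil$, the regret is at least $c_\kappa n^{-\beta}/\log^2n$.*

*(b) If $\beta<1/2$, then for every $L\ge C_\kappa$ and all $n$ large enough in terms of $L$ and $\kappa$, the regret is at least $c_\kappa e^{c_\kappa L}n^{-1/2}$.*

*The instances have one context, $K=L$, $B=2L$ and strictly decreasing propensities, and one of them has $p_k=1/k$. Moreover, $w_1=1$, $|\mathcal F|=2$, Assumption 9 holds with $\eta=1$, and $U=U^+$ on $\mathcal F$.*

For the problem sizes in (a), Theorems 10 and 11 give minimax regret $n^{-\beta+o(1)}$. Hence no bound polynomial in $K$, $L$ and $B$ can have a better exponent.

Part (b) describes the same transition at fixed depth. As the target regret $\epsilon$ tends to zero, the number of sessions needed is $\epsilon^{-2}$, up to logarithms, times a factor depending on $L$. That factor is polynomial in $L$ when $\beta=1/2$, and is $e^{\Theta(L)}$ otherwise. With known propensities, the same instances have regret $O(L/\sqrt n)$.

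## 7 Conclusion

A QAC system can learn the propensities that utility-aware training needs without changing the document ranker. The exponent is governed by how much acceptance probabilities vary, and by whether users ever take a worse query.

Our estimator searches a grid of size exponential in $L$ and uses the values of $\gamma$ and $\kappa$. We do not claim that its dependence on $K$, $L$, $B$ and $\gamma$ is optimal. Efficient estimation, adaptation to unknown acceptance bounds, and users with several targets remain open.

## References

1. A. Agarwal, I. Zaitsev, X. Wang, C. Li, M. Najork, T. Joachims. Estimating position bias without intrusive interventions. *WSDM*, 2019.
2. Y. Bai, S. Huang, M. Tabord-Meehan. Sharp testable implications of encouragement designs. arXiv:2411.09808.
3. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
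4. L. Birgé. Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.*, 1984.
5. A. Block, R. Kidambi, D. N. Hill, T. Joachims, I. S. Dhillon. Counterfactual learning to rank for utility-maximizing query autocompletion. *SIGIR*, 2022. arXiv:2204.10936.
6. M. Chen, C. Liu, Z. Liu, Z. Li, J. Sun. Identifiability matters: Revealing the hidden recoverable condition in unbiased learning to rank. *ICML*, 2024.
7. D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
8. D. Freedman. Bernard Friedman's urn. *Ann. Math. Statist.*, 1965.
9. R. Friedberg et al. Causal estimation of position bias in recommender systems using marketplace instruments. arXiv:2205.06363.
10. A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.*, 2015.
11. T. Joachims, A. Swaminathan, T. Schnabel. Unbiased learning-to-rank with biased feedback. *WSDM*, 2017.
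12. L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*, Chapter 16. Springer, 1986.
13. S. Lepsveridze, E. Mossel. Sharp threshold for the convergence of nonstationary averaging. arXiv:2603.16678.
14. J. Mullahy. Instrumental-variable estimation of count data models. *Rev. Econ. Statist.*, 1997.
15. D. Ngo, L. Stapleton, V. Syrgkanis, Z. S. Wu. Incentivizing compliance with algorithmic instruments. *ICML*, 2021.
16. J. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods*, 1994.

## A Proofs

### Proof of Proposition 5

We have $c^0_j=T\nu_jp_{k(j)}$. For $j\ne i$, we have $c^i_j=T(1-\alpha_{ij})\nu_jp_{k(j)}$, while
$$c^i_i=T\Big(\nu_i+\sum_{j\ne i}\alpha_{ij}\nu_j\Big)p_{k(i)}.$$
Subtract, divide by $\tilde p_{k(j)}$, and sum over $j$. For discerning users, $\alpha_{ij}=0$ when $j>i$. ∎

### Proof of Lemma 6

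Take a partition $s=s_0<s_1<\cdots$ of $[s,1]$ that contains $t$, such that $f$ has a constant value $f_l$ on each $(s_{l-1},s_l]$. Put $\Delta_l=s_l-s_{l-1}$. We construct nested intervals $[b_l^-,b_l^+]$ of length $d_l>0$ and finitely supported measures $\pi_l$ with three properties:

1. $\pi_l$ has mass $M_l^+$ on $[b_l^+,\infty)$, mass $M_l^-$ on $(-\infty,b_l^-]$, and total mass $M_l^++M_l^-=s_l$.
2. $\int_0^{s_l}g(f(v))\,dv\le\int g\,d\pi_l$ for every convex $g$.
3. $\int\varphi(y-b_l^+)\,d\pi_l(y)=\int\varphi(b_l^--y)\,d\pi_l(y)=-Hs$.

Start with $b_0^\pm=\pm H$ and mass $s/2$ at each endpoint.

Suppose stage $l-1$ has been constructed. Since $\varphi(0)=0$, the hypothesis at $s_l$ and property 2 give
$$\int\varphi\big(\pm(y-f_l)\big)\,d\pi_{l-1}(y)\ge-Hs.$$
By property 3 and strict monotonicity of $\varphi$, it follows that $f_l\in[b_{l-1}^-,b_{l-1}^+]$.

Form $\pi_l$ by adding masses $\Delta_l^\pm$ at $b_{l-1}^\pm$, with total $\Delta_l$ and mean $f_l$. Jensen's inequality preserves property 2. Put
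$$F_l^+=\kappa M_l^++M_l^-,\qquad F_l^-=\kappa M_l^-+M_l^+,$$
where $M_l^\pm=M_{l-1}^\pm+\Delta_l^\pm$.

On the old interval, $b\mapsto\int\varphi(y-b)\,d\pi_l$ is affine with slope $-F_l^+$. Its value at $b_{l-1}^+$ is $-Hs-\Delta_l^-d_{l-1}$. The other integral behaves symmetrically. Property 3 is therefore restored by
$$b_l^+=b_{l-1}^+-d_{l-1}\frac{\Delta_l^-}{F_l^+},\qquad b_l^-=b_{l-1}^-+d_{l-1}\frac{\Delta_l^+}{F_l^-}.$$
Thus $d_l=(1-e_l)d_{l-1}$, where $e_l=\Delta_l^-/F_l^++\Delta_l^+/F_l^-$. Since $F_l^\pm\ge s_l>\Delta_l$, we have $e_l<1$. The new interval is nondegenerate and nested in the old one, so property 1 also holds.

It remains to bound the sum of the $e_l$. The identities
$$(\kappa-1)\Delta_l^\mp=\kappa\Delta_l-(F_l^\pm-F_{l-1}^\pm)$$
and the inequality $1-1/x\le\log x$ give
$$(\kappa-1)e_l\ge\kappa\Delta_l\Big(\frac1{F_l^+}+\frac1{F_l^-}\Big)-\log\frac{F_l^+F_l^-}{F_{l-1}^+F_{l-1}^-}.$$
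Because $F_l^++F_l^-=(\kappa+1)s_l$ and $F_0^+=F_0^-$,
$$\frac1{F_l^+}+\frac1{F_l^-}\ge\frac4{(\kappa+1)s_l},\qquad\frac{F_l^+F_l^-}{F_0^+F_0^-}\le\Big(\frac{s_l}s\Big)^2.$$
Summing up to the index $l$ with $s_l=t$ yields
$$(\kappa-1)\log\frac{2H}{d_l}\ge\frac{4\kappa}{\kappa+1}\sum_{j=1}^l\frac{\Delta_j}{s_j}-2\log\frac ts .$$

By nestedness, $\operatorname{osc}_{(t,1]}f\le d_l$. As the partition is refined, the sum tends to $\log(t/s)$. The claim follows from $\frac{4\kappa}{\kappa+1}-2=(\kappa-1)\theta$. ∎

### Proof of Theorem 7

We may assume that every $\nu_j$ is positive. Otherwise, replace $\nu_j$ by $(1-\epsilon)\nu_j+\epsilon/m$ and $\psi$ by $\psi+o(1)$, and let $\epsilon\to0$.

*A bound at one scale.* Fix $s\in(0,1)$. Let $i_0$ be the first index with $t_{i_0}>s$, and put
$$E=\sum_{j<i_0}\nu_j\operatorname*{osc}_{j\le i\le i_0}h_i .$$
We claim that every real vector $h$ with $|r_i|\le\rho'$ for all $i\ge i_0$ satisfies
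$$\Lambda(h)\le C_\kappa s^{\theta-1}(E+\rho'/\gamma).\tag{2}$$

Fix $i\ge i_0$, and let $l$ maximize $h$ over $\{i,\dots,m\}$. The terms of $r_l$ with $j\ge i$ are nonnegative. For $j<i$,
$$\alpha_{lj}(h_j-h_l)\le\gamma\varphi(h_j-h_l)\le\gamma\varphi(h_j-h_i).$$
Using $r_l\le\rho'$, and then repeating the argument for $-h$, we obtain
$$\sum_{j<i}\nu_j\,\varphi\big(\pm(h_j-h_i)\big)\ge-\rho'/\gamma .$$

Take the step function equal to $h_i-h_{i_0}$ on $(t_{i-1},t_i]$. Reset it to zero on $(0,s]$, and call the result $f$. The reset changes the function by at most $E$ in $L^1$. Hence Lemma 6 applies for any $H>0$ with $Hs\ge\rho'/\gamma+\kappa E$.

For $j<i_0$, we have $\operatorname{osc}_{i\ge j}h_i\le\operatorname{osc}_{j\le i\le i_0}h_i+\operatorname{osc}_{i\ge i_0}h_i$. Therefore
$$\Lambda(h)\le E+\int_0^1\operatorname*{osc}_{(\max\{s,t\},1]}f\;dt\le E+\frac{2Hs^\theta}{1-\theta},$$
which proves (2).

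*Part (a).* Apply (2) with $E\le Bs$.

*Part (b).* The system (1) is now triangular, with $r_1=0$. Hence $h$ is a linear function of $(h_1,r_2,\dots,r_m)$. Write $h=h^*+\sum_{\ell=0}^{N-1}h^{(\ell)}$, where:

- $h^*_1=h_1$, and $h^*$ has residuals $r_i\mathbf 1\{t_i\le2^{-N}\}$;
- $h^{(\ell)}_1=0$, and $h^{(\ell)}$ has residuals $r_i\mathbf 1\{2^{-\ell-1}<t_i\le2^{-\ell}\}$.

Apply (2) to $h^*$ with $s=2^{-N}$ and $\rho'=0$. If $i_0=1$, then $E=0$. Otherwise, $h^*$ agrees with $h$ before $i_0$, and $h^*_{i_0}$ is an average of those values. In either case, $E\le B2^{-N}$.

Apply (2) to $h^{(\ell)}$ with $s=2^{-\ell-1}$ and $\rho'=\psi(2^{-\ell})$. This vector vanishes before $i_0$. Its equation at $i_0$ therefore gives
$$E=t_{i_0-1}\big|h^{(\ell)}_{i_0}\big|\le\rho'/\gamma.$$
Since $\Lambda$ is a seminorm, adding these bounds proves (b).

*Part (c).* Put $W_i=\sum_{j\le i}\nu_j\operatorname{osc}_{l\ge j}h_l$. Let $l$ and $l'$ maximize and minimize $h$ over $\{i,\dots,m\}$. Then
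$$r_l\ge\gamma\nu_i(h_l-h_i)-\kappa\gamma W_{i-1},\qquad-r_{l'}\ge\gamma\nu_i(h_i-h_{l'})-\kappa\gamma W_{i-1}.$$
Adding gives $W_i\le(1+2\kappa)W_{i-1}+2\rho/\gamma$. The first claim follows from $W_0=0$ and $W_m=\Lambda(h)$.

For the second claim, let $l$ and $l'$ be the global maximizer and minimizer, and put $\bar h=\sum_j\nu_jh_j$. Then $r_l\ge\gamma(h_l-\bar h)$ and $-r_{l'}\ge\gamma(\bar h-h_{l'})$. Hence $\operatorname{osc}h\le2\rho/\gamma$. ∎

### Proof of Theorem 8

For laws on a finite set, write $\operatorname{Hel}^2(P,P')=\sum_o\big(\sqrt{P(o)}-\sqrt{P'(o)}\big)^2$. We use the following result.

> **Testing convex sets** [4, 12]. If two compact convex sets of laws are at squared Hellinger distance at least $d$, there is a test between them, based on $n$ independent observations, whose two worst-case error probabilities are at most $e^{-nd/2}$.

*Reduction to a finite model.* Let $\mu$ be the joint law of the rank pattern, the index of $\bar Q$, and the set of indices in $\mathcal C$. The acceptance constraints survive conditioning on the pattern and the index of $\bar Q$ alone. They are then linear inequalities in $\mu$. Together with the support condition of Definition 1, they define a polytope $\mathcal M$.

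From each session, keep the index of $Z$ and the value $Y$. If $Y=1$, also keep the pattern and the clicked rank. Denote the law of this observation by $P_{p,\mu}$. For fixed $p$ and $\tilde p$, both $P_{p,\mu}$ and $\operatorname{err}_{p,\mu}(\tilde p)$ are linear in $\mu$.

*The modulus of continuity.* Let $0<\tau\le1/2$ and $\mu,\tilde\mu\in\mathcal M$. We claim that $\operatorname{Hel}^2(P_{p,\mu},P_{\tilde p,\tilde\mu})\le\tau/K$ implies
$$\operatorname{err}_{p,\mu}(\tilde p)\le\Omega(\tau):=C_\kappa\frac B\gamma\min\Big\{\tau^\beta\log\frac1\tau,\ (1+2\kappa)^L\sqrt\tau\Big\}.\tag{3}$$

Fix a pattern with $T>0$ under $\mu$. Let $c$ and $\tilde c$ be its click probabilities under the two models, and define
$$\delta=\frac1T\sum_{i=0}^m\sum_{j=1}^m\Big(\sqrt{c^i_j}-\sqrt{\tilde c^i_j}\Big)^2 .$$
Every value of $Z$ has probability at least $1/(2K)$, so $\sum_{\mathbf k}T\delta\le2\tau$.

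By Proposition 5, the left side of (1) vanishes when $c$ is replaced by $\tilde c$. Hence
$$T|r_i|\le B\sum_j\big(|c^i_j-\tilde c^i_j|+|c^0_j-\tilde c^0_j|\big).$$
For $c,\tilde c\ge0$, we have $|c-\tilde c|\le2\sqrt c\,|\sqrt c-\sqrt{\tilde c}|+(\sqrt c-\sqrt{\tilde c})^2$. Combining this with Cauchy–Schwarz and $\sum_j(c^i_j+c^0_j)\le2T$ gives $|r_i|\le\psi(1)$, where
$$\psi(t)=B\big(3\sqrt{t\delta}+\delta\big).$$

For discerning users, the sums may be restricted to $j\le i$ in both models. Since $\sum_{j\le i}(c^i_j+c^0_j)\le2Tt_i$, we then get $|r_i|\le\psi(t_i)$.

Averaging over patterns gives, for $\tau\le t\le1$,
$$\sum_{\mathbf k}T\psi(t)\le B\big(3\sqrt{2t\tau}+2\tau\big)\le7B\sqrt{t\tau}.$$

Now apply Theorem 7 to each pattern and sum with weights $T$. Part (c) gives the second bound in (3), and also the first bound for compliant users. For unrestricted users, use (a) with $s=\sqrt\tau$. For discerning users, use (b) with $N=\lceil\log_2(1/\tau)\rceil$, noting that
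$$\sqrt\tau\sum_{\ell<N}2^{\ell(1/2-\theta)}\le N\tau^{\min\{1/2,\theta\}}.$$
This proves (3).

*The estimator.* Put $G=\lceil Bn^2\rceil$ and $\tau=2K(L+1)\log G/n$. Then $1/n\le\tau\le C\varepsilon_n$. If $\tau>1/2$, the theorem follows from $\operatorname{err}\le B$, so assume $\tau\le1/2$.

Let $\mathcal G$ consist of the vectors in $[1/B,1]^L$ whose entries are multiples of $1/G$. Thus $|\mathcal G|\le G^L$. For each pair $(p',\tilde p)\in\mathcal G^2$, test
$$\big\{P_{p',\mu}:\mu\in\mathcal M,\ \operatorname{err}_{p',\mu}(\tilde p)\ge2\Omega(\tau)\big\}\quad\text{against}\quad\big\{P_{\tilde p,\mu}:\mu\in\mathcal M\big\},$$
skipping the pair if the first set is empty. Both sets are compact and convex. By (3), their squared Hellinger distance is at least $\tau/K$. Each test can therefore be chosen with error probabilities at most $G^{-L-1}$.

Eliminate $\tilde p$ if any of its tests selects the first set. Output a survivor, or an arbitrary grid point if none survives.

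Let $p^\circ$ be $p$ rounded up to the grid, and let $\mu$ be the true law. Under $P_{p^\circ,\mu}$, the point $p^\circ$ is eliminated with probability at most $1/G$. With probability at least $1-1/G$, every $\tilde p$ with $\operatorname{err}_{p^\circ,\mu}(\tilde p)\ge2\Omega(\tau)$ is eliminated by the test for $(p^\circ,\tilde p)$.

Replacing $p^\circ$ by $p$ changes the law of the sample by at most $n/G$ in total variation. It changes every value of $\operatorname{err}$ by at most $B/G$. Thus
$$\mathbb E\operatorname{err}(\hat p)\le2\Omega(\tau)+B(n+3)/G\le C_\kappa R_n.\qquad∎$$

### Proof of Theorem 10

Fix $\hat p$ and condition on $(X,A)$. A query that does not return $A$ contributes no bias. Otherwise, let $q$ have level $i$, and let $\nu$ now be the conditional law of the user's level. Put $h_j=p_{k(j)}/\hat p_{k(j)}$ and $\omega_j=\operatorname{osc}_{l\ge j}h_l$.

The conditional bias of $\hat u^+(q)$ is $\hat p_{k(i)}\sum_{j<i}\nu_j(h_j-h_i)$. Its absolute value is at most $\Lambda(h)$.

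The conditional bias of $\hat u(q)$ is $\hat p_{k(i)}\sum_j\nu_j(h_j-h_i)$. Since $\omega_j$ is nonincreasing in $j$, its absolute value is at most
$$\sum_{j\le i}\nu_j\omega_j+(1-t_i)\omega_i\le\frac1{t_i}\sum_{j\le i}\nu_j\omega_j\le\frac{\Lambda(h)}\eta ,$$
where the last step uses Assumption 9.

Averaging over $(X,A)$ and list positions bounds the bias for every ranker by $\operatorname{err}(\hat p)$ and $\operatorname{err}(\hat p)/\eta$, respectively.

Each empirical utility averages independent terms such as $2\cdot\mathbf 1\{Z=\emptyset\}\sum_jw_j\hat u(S_j(X))$, which lie in $[0,2B]$. By Hoeffding's maximal inequality, the expected largest deviation over $\mathcal F$ is at most $CB\sqrt{\log(2|\mathcal F|)/n}$. The regret is at most twice the sum of the largest bias and the largest deviation. Theorem 8 completes the proof. ∎

### Proof of Theorem 11

There is one context, with two possible targets $a$ and $b$. Query $q_k$ places $a$ at rank $k$, for $1\le k\le L$. Query $q_2$ places $b$ first, and every other query places $b$ second. The two rankers lead with $q_1$ and $q_2$.

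All our instances have $p_1=1$ and $p_2=1/2$. If $\mu_a$ and $\mu_b$ are the masses of users with each target, then
$$u(q_1)-u(q_2)=(\mu_a-\mu_b)/2.\tag{4}$$
Every user will have $J\ge2$, so $\eta=1$ and $U=U^+$.

We use the standard two-point argument. Suppose that, for every value of $Z$, the $\chi^2$ divergence between the two laws of one session is at most $1/(2n)$. By the chain rule, the Kullback–Leibler divergence between the adaptive logs is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. If the better ranker differs between the instances, any learner then errs with probability at least $1/4$ on one of them.

*The exponent $1/2$.* Let $p_k=1/k$. Users with target $a$ type $q_2$, and users with target $b$ type $q_1$. Use the same admissible acceptance probabilities in both instances, and take
$$\mu_a=1-\mu_b=\tfrac12\pm\tfrac1{8\sqrt n}.$$
The divergence condition holds even if targets are revealed, and (4) gives regret of order $n^{-1/2}$. This proves (a) when $\beta=1/2$.

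*An alternating solution of the balance equations.* For the rest of the proof, indices are ranks, so larger indices are worse. Let $\sigma\le1/2$ be small in terms of $\kappa$, and suppose $\sigma L\ge4$. Put $z=e^{-\sigma}$ and $\tau=z^L$. Choose $y=e^{-\sigma'}\in(z,1)$ with
$$\frac{z+\kappa z^2}{1-z^2}=\frac{-y+\kappa y^2}{1-y^2}.\tag{5}$$
Such a $y$ exists, because the right side is smaller at $y=z$ and tends to infinity as $y\to1$. Equation (5) can be rewritten as $\sinh\sigma'/\sinh\sigma=(\kappa y-1)/(\kappa z+1)$. Hence
$$\sigma'=(1-\theta)\sigma+O_\kappa(\sigma^2).$$

Let $c_0=(1-z)/(8z^3)$. For $3\le k\le L-2$, define
$$\nu_k=c_0z^k,\qquad\nu_kg_k=c_0(-y)^k.$$
For $k\in\{L-1,L\}$, use the same formulas divided by $1-z^2$ and $1-y^2$, respectively. Each of the last two ranks thus carries the entire geometric tail of its parity. Set $\nu_1=\nu_2=0$ and $g_1=g_2=(y/z)^2$. Then
$$\sum_k\nu_k=\tfrac18,\qquad\nu_3\ge\tfrac\sigma{16},\qquad\nu_L\le\min\{\tau,\nu_{L-1}\},\qquad\max_k|g_k|\le C_\kappa\tau^{-\theta}e^{C_\kappa\sigma^2L}.$$

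For $2\le k<j$, let $\alpha_{kj}=\kappa\gamma$ if $j-k$ is even and $\alpha_{kj}=\gamma$ if it is odd. For $j\ge3$, let $\alpha_{1j}=\alpha_{2j}$.

For $2\le k\le L-2$, the sum $\sum_{j>k}\alpha_{kj}\nu_j$ equals $\gamma c_0z^k$ times the left side of (5). Likewise, $\sum_{j>k}\alpha_{kj}\nu_jg_j$ equals $\gamma c_0(-y)^k$ times the right side. Since $g_k=(-y/z)^k$ in this range,
$$\sum_{j>k}\alpha_{kj}\nu_j(g_j-g_k)=0.\tag{6}$$
Equation (6) also holds for $k=1$, where it repeats the case $k=2$, and trivially for $k=L$.

*The two instances.* Fix $0<\zeta\le1/(4L)$, and put
$$\lambda=\frac{\zeta}{2\max_k|g_k|},\qquad h_k=1+\lambda(g_2-g_k).$$
Then $h_1=h_2=1$ and $|h_k-1|\le\zeta$. It follows that $kh_k$ is strictly increasing and lies in $[1,2L]$.

- In instance 0, $p_k=1/k$, and a mass $\nu_k$ of users has target $a$ and types $q_k$.
- In instance 1, $p_k=1/(kh_k)$, and this mass is $\nu_kh_k$.

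For each $k\ge3$, add users without a target until the total mass typing $q_k$ is $4\nu_k$. A user typing $q_j$, with $j\ge3$, accepts $q_k$ with probability $\alpha_{kj}$ if $k<j$, and never if $k>j$.

The mass $\mu_a$ in instance 1 exceeds that in instance 0 by
$$\Delta=\lambda\sum_k\nu_k(g_2-g_k)=\lambda\Big(\frac{g_2}8+\frac{c_0y^3}{1+y}\Big)\ge\frac\lambda8 .$$
In both instances, a mass $\mu_b=1/8+\Delta/2$ has target $b$ and types $q_1$. These users accept only $q_2$, with probability $\gamma$. All remaining users have no target, type $q_1$, and accept nothing.

Both populations are discerning. By (4), the utility gap is $-\Delta/4$ in instance 0 and $\Delta/4$ in instance 1. Whenever the divergence condition holds, the regret is therefore at least
$$\Delta/16\ge c_\kappa\,\zeta\,\tau^\theta e^{-C_\kappa\sigma^2L}.\tag{7}$$

*Divergence for discerning users.* For each $Z$, the instances agree on the law of $D$ and on clicks on $b$. They also agree on clicks on $a$ through any query other than $Z$, because the factors $h_k$ cancel. For $D=Z=q_k$, the probabilities of a click on $a$ differ by
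$$\frac1{kh_k}\sum_{j>k}\alpha_{kj}\nu_j(h_j-h_k).$$
By (6), this vanishes unless $k=L-1$. In that case its absolute value $\delta$ is at most $4\zeta\nu_L/(L-1)$.

Only two outcomes are affected: $D=q_{L-1}$ with a click on $a$, and $D=q_{L-1}$ with no click. Each has probability at least $\nu_L/(L-1)$ in instance 0. Thus
$$\chi^2\le32\,\zeta^2\tau.\tag{8}$$

*Divergence for unrestricted users.* We can now cancel the discrepancy at rank $L-1$ with a few mistakes. In the instance with fewer clicks there, let a mass $\xi$ of users with target $a$ who type $q_3$ accept $q_{L-1}$. Choose $\xi$ to supply exactly the missing click probability $\delta$. In the other instance, let a mass $\xi$ of users without a target who type $q_3$ accept $q_{L-1}$. These masses are available, since $\sigma L\ge4$ gives
$$\xi\le8\zeta\tau\le2\tau/L\le\sigma/64\le\nu_3/4.$$

The utilities are unchanged, and the laws of $D$ still agree. The outcomes with $D=q_{L-1}$ now agree as well. The only remaining differences occur when $Z=q_{L-1}$ and $D=q_3$, with either a click on $a$ or no click. Each of these two probabilities differs by at most $\xi$ and is at least $\nu_3/4$ in instance 0. Hence
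$$\chi^2\le C\zeta^2\tau^2/\sigma.\tag{9}$$

*Choice of parameters.* For (a), take $L=\lceil\log^2n\rceil$ and $\zeta=1/(4L)$. Take $\tau=1/n$ for discerning users and $\tau=n^{-1/2}$ for unrestricted users. Then $\sigma=\log(1/\tau)/L$ has order $1/\log n$, and $\sigma^2L\le1$. The bounds (8) and (9), respectively, are $o(1/n)$. By (7), the regret is at least $c_\kappa n^{-\theta}/\log^2n$ in the first case and $c_\kappa n^{-\theta/2}/\log^2n$ in the second.

For (b), fix $\sigma$ as a small constant depending on $\kappa$. Take $\zeta=c_\kappa(n\tau)^{-1/2}$ for discerning users and $\zeta=c_\kappa/(\tau\sqrt n)$ for unrestricted users. For large $n$, we have $\zeta\le1/(4L)$, and (8) or (9) gives the divergence condition. The bound (7) becomes
$$c_\kappa n^{-1/2}e^{\sigma L(1/2-\theta-C_\kappa\sigma)}\qquad\text{or}\qquad c_\kappa n^{-1/2}e^{\sigma L(1-\theta-C_\kappa\sigma)},$$
respectively. When $\beta<1/2$ and $\sigma$ is small enough, the relevant exponent is a positive multiple of $L$. ∎
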